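# Overhearing Shortens Multi-Sender Uniprior Index Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-sender uniprior index coding, each receiver knows one message and wants some of the others, and each sender knows a subset of the messages. The senders share a broadcast medium, yet the standard model does not let them listen to it. We ask whether listening can shorten zero-error codes. It cannot shorten binary linear codes, and it cannot lower the broadcast rate of two senders. In general, however, it helps. We construct ten-sender instances with one-bit messages in which a code with overhearing beats every code without overhearing by a small constant factor, even if the latter is nonlinear and uses arbitrarily long messages. When messages may have unequal lengths, three senders suffice for a strict gain, and only one of them needs to listen. The lower bounds come from an approximate Ingleton inequality that holds when senders do not listen. We also show that, with overhearing, the uniprior problem contains every single-sender index coding problem with equal message lengths, with the broadcast rate shifted by a known integer.

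## I. Introduction

We study the multi-sender uniprior multicast problem of Ong, Lim, and Ho [1]. An instance has $n$ messages, $n$ receivers, and $S$ senders. Receiver $i$ knows $x_i$ and wants some of the other messages. Sender $s$ knows a subset $\mathcal M_s$ of the messages, and every message is known to some sender. Message $x_i$ has $q_it$ bits. The positive integers $q_i$ are part of the instance, and $t$ is chosen with the code. The model of [1] has $q_i=t=1$, and unequal lengths appear in the journal version [2].

In [1], each sender encodes in isolation. Since the codewords are broadcast, a sender could instead wait and hear the others first. We compare the two possibilities.

**Definition 1 (Index codes).** A code of length $\ell$ produces an $\ell$-bit string $Y$. For all values of the messages, each receiver must recover what it wants from $Y$ and its own message.

1. In a code *without overhearing*, $Y=(Y_1,\dots,Y_S)$, where $Y_s$ is a fixed-length function of $\mathcal M_s$.
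2. In a code *with overhearing*, the bits of $Y$ are sent one at a time. The earlier bits determine which sender goes next. The next bit is a function of the earlier bits and that sender's messages.

Let $\ell^*_t$ and $\ell^\circ_t$ be the optimal lengths without and with overhearing. The broadcast rates are $\beta=\inf_t\ell^*_t/t$ and $\beta^\circ=\inf_t\ell^\circ_t/t$. Clearly $\beta^\circ\le\beta$. Can the inequality be strict?

There are reasons to expect equality. The messages are independent, the receivers want the messages themselves, and anything a sender overhears is already known to every receiver. Indeed, we prove that binary linear codes gain nothing, and that $\beta^\circ=\beta$ for two senders. Nevertheless, we show that $\beta^\circ<\beta$ can hold with ten senders and equal message lengths, and with three senders and unequal lengths.

Work on multi-sender index coding [1]–[5] takes each codeword to be a function of its sender's messages, and we know of no earlier instance in which overhearing lowers the rate. In related problems, interaction is unnecessary for attaining omniscience [6] but helps in computing functions [7]. The known separations between linear and nonlinear codes [8]–[10] do not settle our question, because we need a lower bound for all nonlinear codes without overhearing.

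Several of our tools are borrowed. Lemma 3 adapts the derivation of Ingleton's inequality [11] from common information [12], [13]. Chan and Grant [10] used violations of this inequality to show that abelian network codes are insufficient. Our violation is a classical example on two bits [14]. We let permutations act on its type class as in [15], and use the representation of the complete graph $K_4$ over a group [16]. The new point is that two senders who cannot listen supply a substitute for common information.

## II. Graph Representations

Following [1], the *information-flow digraph* $\mathcal G$ on $\mathcal V=\{1,\dots,n\}$ has an arc $(j\to i)$ when receiver $i$ wants $x_j$. The *message graph* $\mathcal U$ joins two vertices when some sender knows both messages. We identify a message with its vertex.

### A. Terminology

Vertex $j$ is a *predecessor* of $i$ if $\mathcal G$ has a directed path from $j$ to $i$. A *leaf* has no outgoing arc. A message is *private* to a sender if only that sender knows it, and is *shared* if at least two senders know it.

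Logarithms are binary, and entropies are measured in units of $t$ bits. Given a code, take the messages independent and uniform, and put
$$h(\mathcal S)=H(\mathcal S\mid Y),\qquad \sigma=h(\mathcal V),\qquad Q=\sum_i q_i .$$
Since $Q-\sigma=H(Y)$, we have
$$\ell/t\ \ge\ Q-\sigma. \tag{1}$$
The function $h$ is a *polymatroid*: it is monotone, submodular, and zero on the empty set. For any polymatroid, write $I_h(a;b\mid d)=h(a,d)+h(b,d)-h(a,b,d)-h(d)$.

## III. Results

### A. Two Decoding Lemmas

The following lemmas hold with or without overhearing. The first is Lemma 1 of [1], and follows by chaining the decoders along a path.

**Lemma 1.** If $j$ is a predecessor of $i$, then $x_j$ is a function of $(x_i,Y)$.

**Lemma 2.** Let $x_i$ be private to sender $s$, and let $i$ be a predecessor of a vertex that is not private to $s$. Then $x_i$ is a function of $Y$ and the shared messages of $s$. Without overhearing, $Y$ can be replaced by $Y_s$.

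*Proof.* Let two message vectors $x,x'$ agree on the shared messages of $s$ and give the same $Y$ (in the second case, the same $Y_s$). Form $x''$ from $x$ by taking the private messages of $s$ from $x'$. Sender $s$ sees in $x''$ what it sees in $x'$, and every other sender sees what it sees in $x$. By induction on the transmitted bits, $x''$ and $x$ give the same $Y$. They also agree at the vertex reached from $i$. Lemma 1 gives $x_i=x''_i=x'_i$. ∎

The last sentence of Lemma 2 is what separates the two models. Without overhearing, the map from a sender's shared messages to its private messages cannot depend on the other codewords.

### B. The Gain from Overhearing

We now state the main results. All implied constants are absolute.

**Theorem 1 (Equal lengths).** For every integer $k\ge50$, there is an instance with ten senders, $n=O(k)$ messages, and all $q_i=1$, such that
$$\beta\ \ge\ n-8k+\frac{k}{40},\qquad \ell^\circ_1\ \le\ n-8k+O(\log k).$$
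The upper bound is attained with one sender transmitting first and the other nine then transmitting simultaneously.

For large $k$, therefore, $\beta/\ell_1^\circ$ exceeds a fixed constant greater than one.

**Theorem 2 (Three senders).** There is an instance with three senders and 43 messages of unequal lengths for which $\beta^\circ<\beta$. The gain is obtained with two senders transmitting simultaneously and the third transmitting after them.

We prove the lower bounds in Sec. IV and achievability in Sec. V.

### C. Simulating Arbitrary Side Information

Let $\mathcal P$ be a single-sender index coding problem with $m$ messages $y_1,\dots,y_m$ of $t$ bits each. Receiver $r$ knows an arbitrary set $\mathcal K_r$ of messages and wants a set $\mathcal W_r$ disjoint from it. Define a uniprior instance $\widehat{\mathcal P}$ as follows:

1. Keep the original messages. For each $r$ and each $y_j\in\mathcal W_r$, add a new message $y_{r,j}$, called a *partner* of $y_j$.
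2. Put arcs in both directions between each original and each of its partners.
3. Sender $0$ knows all originals. Sender $r$ knows $\mathcal K_r$ and the partners $y_{r,j}$, $y_j\in\mathcal W_r$.

**Theorem 3.** With $P=\sum_r|\mathcal W_r|$, we have
$$\ell^\circ_t(\widehat{\mathcal P})\le Pt+\ell^*_t(\mathcal P),\qquad \beta^\circ(\widehat{\mathcal P})=P+\beta(\mathcal P).$$

The proof is in Sec. V.

### D. Special Cases

**Theorem 4 (No gain).**

1. Suppose that each bit of a code with overhearing is a parity of the transmitting sender's message bits plus a constant. The parity and the constant may depend arbitrarily on earlier bits. Then there is a binary linear code of the same length without overhearing.
2. For two senders and any lengths $q_i$, we have $\beta^\circ=\beta$.

The two parts are proved in Appendices A and B. The second shows that the number of senders in Theorem 2 is the smallest possible.

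### E. The Two Instances

Let $\Omega$ be the set of partitions $\omega=(\omega_{00},\omega_{01},\omega_{10},\omega_{11})$ of $\{1,\dots,4k\}$ into four labeled parts of size $k$. Standard bounds on type classes give
$$\frac{2^{8k}}{(4k+1)^3}\le|\Omega|\le2^{8k},\qquad \binom{4k}{k}\binom{3k}{k}\le2^{6k},\qquad \binom{3k}{k}\le 2^{2.755k}. \tag{2}$$
We attach eight *coordinates* to $\omega$. Each is a binary string.

| Coordinate | Value | Length |
|---|---|---|
| $u$ | indicator of $\omega_{10}\cup\omega_{11}$ | $4k$ |
| $v$ | indicator of $\omega_{01}\cup\omega_{11}$ | $4k$ |
| $c$ | index of $\omega_{11}$ among all $k$-subsets | $\lceil\log\binom{4k}{k}\rceil$ |
| $w$ | index of $\omega_{00}$ among all $k$-subsets | $\lceil\log\binom{4k}{k}\rceil$ |
| $c'$ | index of $\omega_{10}$ among $k$-subsets disjoint from $\omega_{11}$ | $\lceil\log\binom{3k}{k}\rceil$ |
| $w'$ | index of $\omega_{10}$ among $k$-subsets disjoint from $\omega_{00}$ | $\lceil\log\binom{3k}{k}\rceil$ |
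| $p$ | indicator of $\omega_{00}$ inside $\omega_{00}\cup\omega_{01}$ | $2k$ |
| $p'$ | indicator of $\omega_{11}$ inside $\omega_{01}\cup\omega_{11}$ | $2k$ |

Each of the three *lists*
$$\Lambda_1=\{u,v\},\qquad \Lambda_2=\{c,c',p\},\qquad \Lambda_3=\{w,w',p'\}$$
determines $\omega$ and has total length $8k+O(\log k)$. We also define five *planes*:
$$\Pi_1=\{u,c,c'\},\quad \Pi_2=\{u,w,p\},\quad \Pi_3=\{v,w,w'\},\quad \Pi_4=\{v,c,p'\},\quad \Pi_5=\{c,w\}.$$
Each plane is determined by two parts of $\omega$, namely those labeled $(11,10)$, $(00,01)$, $(00,10)$, $(11,01)$, and $(11,00)$, respectively. By (2), each plane takes at most $2^{6k}$ values.

The instances below contain messages named after these coordinates. The messages are independent, as always. The coordinates fix their lengths and will serve as reference values in the codes with overhearing.

*1) The instance for Theorem 1.* Define a single-sender problem $\mathcal P_k$ whose unit-length messages are grouped into fourteen blocks. There is one block for each coordinate, with as many messages as the length of that coordinate. There is also a block $u^*$ of $4k$ messages, and there are blocks $d_1,\dots,d_5$ of $6k$ messages each. The nine receivers are as follows.

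| Receiver | Knows | Wants |
|---|---|---|
| 1 | $u,v$ | all other blocks |
| 2 | $u^*,v$ | $u,w$ |
| 3 | $\Lambda_2$ | $u,v$ |
| 4 | $\Lambda_3$ | $u,v$ |
| $4+j$, for $1\le j\le5$ | $d_j$ | $\Pi_j$ |

The instance is $\widehat{\mathcal P}_k$. It has ten senders and $n=O(k)$ messages.

*2) The instance for Theorem 2.* Let $\Gamma$ be the symmetric group on $4k$ points, which acts transitively on $\Omega$. Put $L=\lceil\log|\Gamma|\rceil$.

There are fourteen shared messages. Eight are named after the coordinates and have the corresponding lengths. Three more, $e,e',e''$, have length $L$. The last three, $\rho_1,\rho_2,\rho_3$, have length $\lceil\log(|\Gamma|/|\Omega|)\rceil=L-8k+O(\log k)$. Each set $B_i=\Lambda_i\cup\{\rho_i\}$ thus has total length $L+O(\log k)$.

Writing $\mathcal S_{ab}$ for the messages known to senders $a$ and $b$, we take
$$\mathcal S_{23}=\{e,e',v\},\qquad \mathcal S_{13}=\{u,\rho_1\},\qquad \mathcal S_{12}=\{e''\}\cup B_2\cup B_3 .$$
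Next, we select nine sets $F$ of shared messages, each with a *capacity*:

- the four *triangles* $\{e\}\cup B_1\cup B_2$, $\ \{e'\}\cup B_2\cup B_3$, $\ \{e''\}\cup B_1\cup B_3$, and $\{e,e',e''\}$, with capacity $2L$;
- the five sets $\{e,e'\}\cup\Pi_j$, with capacity $2L+6k$.

For each $F$, add three messages $f_1,f_2,f_3$ whose length is the capacity of $F$, with $f_s$ private to sender $s$. Add the cycle $f_1\to f_2\to f_3\to f_1$ and an arc from every member of $F$ to $f_1$.

Finally, add messages $\hat c,\hat w$ private to sender 3, with the lengths of $c,w$, and the arcs $c\leftrightarrow\hat c$ and $w\leftrightarrow\hat w$. There are $14+27+2=43$ messages in all.

## IV. Proof of Theorems 1 and 2 (Lower Bounds)

Throughout this section the code has no overhearing, and $t$ is arbitrary. For a polymatroid $h$ on a set containing $u,v,c,w$, put
$$\Delta(h)=I_h(c;w)-I_h(c;w\mid u)-I_h(c;w\mid v)-I_h(u;v).$$
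Ingleton's inequality is $\Delta(h)\le0$. We will show that a short code would have to satisfy it approximately and also violate it by a large amount.

### A. An Approximate Ingleton Inequality

**Lemma 3.** Let $U,V,C,W,Z,Y,T$ be random variables with finite ranges, where $T$ is a function of $Y$. Suppose that

1. given $Y$, the variables $Z$ and $W$ determine each other;
2. $I(Z;U\mid V,T)=0$;
3. $I(U,V,C,W;Y\mid T)\le\delta$ and $I(Z,V;Y\mid T)\le\delta$.

Then
$$I(C;W\mid Y)-I(C;W\mid U,Y)-I(C;W\mid V,Y)-I(U;V\mid Y)\le6\delta .$$

*Proof.* Write $J$ for mutual information conditioned on $T$. The chain rule gives
$$J(A;B\mid D)\le J(A';B\mid D)+J(A;B\mid A',D) \tag{3}$$
for any random variables. Five applications of (3) give
$$\begin{aligned}
J(Z;V)&\le J(Z;C)+J(Z;V\mid C),\\
J(Z;C)&\le J(Z;U)+J(Z;C\mid U),\\
J(Z;U)&\le J(V;U)+J(Z;U\mid V),\\
J(Z;C\mid U)&\le J(W;C\mid U)+J(Z;C\mid W,U),\\
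J(Z;V\mid C)&\le J(W;V\mid C)+J(Z;V\mid W,C).
\end{aligned}$$
The last term of the third line is zero by condition 2. Since $Z$ is a function of $(W,Y)$, the last terms of the fourth and fifth lines are at most $J(Y;C\mid W,U)$ and $J(Y;V\mid W,C)$. Each of these is at most $\delta$ by condition 3. Hence
$$J(Z;V)\le J(U;V)+J(C;W\mid U)+J(V;W\mid C)+2\delta. \tag{4}$$

By (3) with $A'=Y$ and condition 3, each of the three information terms on the right of (4) exceeds its version conditioned on $Y$ by at most $\delta$. On the left,
$$I(W;V\mid Y)=I(Z;V\mid Y)\le J(Z,Y;V)\le J(Z;V)+\delta .$$
Therefore
$$I(V;W\mid Y)-I(V;W\mid C,Y)\le I(U;V\mid Y)+I(C;W\mid U,Y)+6\delta .$$
The left side equals $I(C;W\mid Y)-I(C;W\mid V,Y)$, which proves the lemma. ∎

We will obtain condition 2 from the following observation. Without overhearing, for any two senders $a$ and $b$,
$$I(\mathcal M_a;\mathcal M_b\mid \mathcal M_a\cap\mathcal M_b,Y_a,Y_b)=0. \tag{5}$$
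Indeed, once the common messages are fixed, the remaining messages of the two senders are independent, and each codeword restricts only its own sender's messages.

### B. The Coordinates Force a Violation

**Lemma 4.** Let $h$ be a polymatroid on the eight coordinates, whose value on each coordinate is at most the length of that coordinate. If $h(\Lambda_i)\ge8k-\varepsilon$ for all $i$ and $h(\Pi_j)\le6k+\varepsilon$ for all $j$, then
$$\Delta(h)\ge0.49k-2-12\varepsilon .$$

*Proof.* The bound on $\Lambda_1$ gives $I_h(u;v)\le\varepsilon$ and $h(u),h(v)\ge4k-\varepsilon$. Since $\Pi_1\cup\Pi_2\supseteq\Lambda_2$,
$$I_h(c;w\mid u)\le h(\Pi_1)+h(\Pi_2)-h(u)-h(\Pi_1\cup\Pi_2)\le4\varepsilon .$$
Likewise $\Pi_3\cup\Pi_4\supseteq\Lambda_3$ gives $I_h(c;w\mid v)\le4\varepsilon$.

By (2), the lengths of $c'$ and $p$ sum to at most $4.755k+1$. So the bound on $\Lambda_2$ gives $h(c)\ge3.245k-1-\varepsilon$. The bound on $\Lambda_3$ gives the same estimate for $h(w)$. Using $\Pi_5$, we obtain $I_h(c;w)\ge0.49k-2-3\varepsilon$. Combining the four estimates proves the lemma. ∎

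### C. Ten Senders

Consider a code for $\widehat{\mathcal P}_k$. Given $Y$, an original and any of its partners determine each other. By Lemma 2, $Y$ and the blocks known to a receiver of $\mathcal P_k$ therefore determine the blocks it wants. It follows that
$$h(\Lambda_1)=h(\Lambda_2)=h(\Lambda_3)=h(u^*,v)=\sigma,\qquad h(\Pi_j)\le h(d_j)\le6k .$$
Put $\delta=8k-\sigma$, which is nonnegative. Lemma 4 gives
$$\Delta(h)\ge0.49k-2-12\delta. \tag{6}$$

Now apply Lemma 3 with $T=(Y_1,Y_2)$, $U=u$, and $V=v$. Let $C$ and $W$ be the partners of $c$ and $w$ held by sender 1. Let $Z$ be the partners of $w$ held by sender 2.

Condition 1 follows from Lemma 1. Condition 2 follows from (5), because senders 1 and 2 have exactly $v$ in common. For condition 3, Lemma 2 says that $C$ and $W$ are functions of $(u,v,Y_1)$. Hence
$$I(U,V,C,W;Y\mid T)\le H(u,v\mid T)-h(u,v)\le8k-\sigma=\delta .$$
Similarly, $Z$ is a function of $(u^*,v,Y_2)$, so
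$$I(Z,V;Y\mid T)\le I(u^*,v;Y\mid T)\le\delta .$$

Lemma 3 gives $\Delta(h)\le6\delta$. With (6), we obtain $\delta\ge(0.49k-2)/18\ge k/40$ for $k\ge50$. By (1), $\ell/t\ge n-8k+k/40$. ∎

### D. Three Senders

Consider a code for the second instance, with $k\ge2$. Put
$$\delta=\max\{3L-\sigma,0\}+\log k .$$
We will show that $k=O(\delta)$. By Lemma 1, $h(F)$ is at most the capacity of $F$ for each of the nine sets.

*1) Two sets carry almost all of $\sigma$.* Every shared message lies in a triangle. By Lemma 1, $Y$ and the private messages of any one sender determine all messages. By Lemma 2, the private messages of sender 3 are functions of $(\mathcal S_{13},\mathcal S_{23},Y_3)$. Hence
$$h(\mathcal S_{13},\mathcal S_{23})=\sigma\ge3L-\delta .$$
These two sets have total length $3L+O(\log k)$, so
$$I(\mathcal S_{13},\mathcal S_{23};Y_3)\le I(\mathcal S_{13},\mathcal S_{23};Y)=O(\delta).$$

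The messages in $\mathcal S_{23}$ are functions of $(\mathcal M_1,Y_2,Y_3)$. Using independence of the messages in the first and fourth steps,
$$\begin{aligned}
H(\mathcal S_{23}\mid\mathcal S_{12},Y_2)
&=H(\mathcal S_{23}\mid\mathcal M_1,Y_2)\\
&=I(\mathcal S_{23};Y_3\mid\mathcal M_1,Y_2)\\
&\le I(\mathcal M_1\cup\mathcal M_2;Y_3)\\
&=I(\mathcal S_{13},\mathcal S_{23};Y_3)=O(\delta).
\end{aligned} \tag{7}$$
Exchanging senders 1 and 2 gives $H(\mathcal S_{13}\mid\mathcal S_{12},Y_1)=O(\delta)$. Therefore
$$h(\mathcal S_{12})\ge3L-O(\delta). \tag{8}$$

*2) Ingleton's inequality is violated.* Regard $e,e',e'',B_1,B_2,B_3$ as six items, each of length $L+O(\log k)$. Call a set of $a$ items *free* if its $h$-value is at least $aL-O(\delta)$. Subsets of free sets are free. By the previous step, $\{e,e',B_1\}$ and $\{e'',B_2,B_3\}$ are free.

If two items of a triangle form a free pair, the capacity $2L$ shows that they *nearly determine* the third. By this we mean that its conditional $h$-value is $O(\delta)$. We use this rule a bounded number of times to show that $\{e,e',B_i\}$ is free for each $i$.

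- For $i=1$, this is already known.
- For $i=3$, the pair $\{e,e'\}$ nearly determines $e''$, and $\{e'',B_3\}$ nearly determines $B_1$. So $\{e,e',B_3\}$ nearly determines the free set $\{e,e',B_1\}$.
- For $i=2$, the pair $\{e,B_1\}$ nearly determines $B_2$. Hence $h(e'\mid B_2)\ge h(e'\mid e,B_1)-O(\delta)\ge L-O(\delta)$. Thus $\{e',B_2\}$ is free and nearly determines $B_3$. The case $i=3$ now applies.

Let $h'=h(\,\cdot\mid e,e')$. We have shown that $h'(B_i)\ge L-O(\delta)$. Subtracting the length of $\rho_i$ gives $h'(\Lambda_i)\ge8k-O(\delta)$. Also,
$$h'(\Pi_j)\le2L+6k-h(e,e')\le6k+O(\delta).$$
By Lemma 4,
$$\Delta(h')\ge0.49k-O(\delta). \tag{9}$$

*3) Ingleton's inequality approximately holds.* Apply Lemma 3 with $(Y,e,e')$ in place of $Y$, and with
$$T=(Y_2,Y_3,e,e'),\qquad (U,V,C,W,Z)=(u,v,\hat c,\hat w,w).$$
Condition 1 follows from Lemma 1. Condition 2 follows from (5), since $\mathcal M_2\cap\mathcal M_3=\{e,e',v\}$, $w\in\mathcal M_2$, and $u\in\mathcal M_3$.

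By the chain rule and Lemma 2, the first quantity in condition 3 is at most
$$I(\mathcal M_3;Y\mid Y_2,Y_3)\le H(\mathcal S_{13},\mathcal S_{23})-\sigma=O(\delta).$$
By (7) and (8), the second is at most
$$I(\mathcal S_{12},\mathcal S_{23};Y\mid Y_2,Y_3)\le H(\mathcal S_{12})+H(\mathcal S_{23}\mid\mathcal S_{12},Y_2)-h(\mathcal S_{12})=O(\delta).$$
Given $Y$, the messages $\hat c,\hat w$ are equivalent to $c,w$. So Lemma 3 gives $\Delta(h')\le O(\delta)$.

Together with (9), this proves $k=O(\delta)$. Hence there is an absolute constant $\gamma>0$ such that, for all large $k$, every code without overhearing has $\sigma\le3L-\gamma k$. By (1),
$$\beta\ge Q-3L+\gamma k. \tag{10}$$
∎

## V. Proof of Theorems 1–3 (Achievability)

We use a standard covering argument, applied to index coding in [17], for example.

**Lemma 5.** For any nonempty $\mathcal F\subseteq\{0,1\}^N$, there is a list of translates of $\mathcal F$ covering $\{0,1\}^N$, in which a translate can be named with at most $N-\log|\mathcal F|+\log N+1$ bits.

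*Proof.* Choose $\lceil N2^N/|\mathcal F|\rceil$ independent uniform translates. The expected number of uncovered points is at most $2^N\exp(-N)<1$. ∎

Call a set $\mathcal F$ of message vectors for $\mathcal P$ *decodable* if, within $\mathcal F$, the messages in $\mathcal K_r$ determine those in $\mathcal W_r$ for every $r$. Translates of a decodable set are decodable. Naming a translate that contains the actual messages is therefore an index code, and
$$\ell^*_t(\mathcal P)\le mt-\log|\mathcal F|+\log(mt)+1. \tag{11}$$

### A. Theorem 3

Sender 0 broadcasts an optimal code for $\mathcal P$. Each sender $r$ overhears it, decodes $\mathcal W_r$, and sends $y_{r,j}\oplus y_j$ for every $y_j\in\mathcal W_r$. Each original and its partners can now decode one another. This proves the inequality in Theorem 3, and also $\beta^\circ(\widehat{\mathcal P})\le P+\beta(\mathcal P)$.

Conversely, take a code of length $\ell$ with overhearing. Some value of $Y$ arises from at least $2^{(m+P)t-\ell}$ message vectors. Among these vectors the originals determine the partners, so projection onto the originals is injective. By Lemmas 1 and 2, its image is decodable. Then (11) gives
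$$\ell^*_t(\mathcal P)\le\ell-Pt+\log(mt)+1 .$$
Repeating the given code many times makes the last two terms negligible. Hence $P+\beta(\mathcal P)\le\beta^\circ(\widehat{\mathcal P})$. ∎

### B. Ten Senders

Take $t=1$. For each $\omega\in\Omega$, form a message vector for $\mathcal P_k$ as follows. Give the eight coordinate blocks their values at $\omega$, put $u^*=u$, and let $d_j$ be an injective $6k$-bit encoding of the value of $\Pi_j$.

These $|\Omega|$ vectors form a decodable set, because each list determines $\omega$ and $d_j$ determines $\Pi_j$. By (2), (11), and Theorem 3,
$$\ell^\circ_1(\widehat{\mathcal P}_k)\le P+m-\log|\Omega|+\log m+1=n-8k+O(\log k).$$
This completes the proof of Theorem 1. ∎

### C. Three Senders

Take $t=1$ and fix $\omega^0\in\Omega$. To each triple $(g_1,g_2,g_3)\in\Gamma^3$ we assign a *reference value* $\bar x_i$ for every message $x_i$:

1. The values of $e,e',e''$ encode $g_1g_2^{-1}$, $g_2g_3^{-1}$, and $g_1g_3^{-1}$.
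2. The list $\Lambda_i$ takes its value at $g_i\omega^0$. The value of $\rho_i$ is the index of $g_i$ among the permutations that send $\omega^0$ to $g_i\omega^0$. Thus the value of $B_i$ determines $g_i$.
3. The messages $\hat c,\hat w$ take the values of $c,w$.
4. For each set $F$, the messages $f_1,f_2,f_3$ all take the same injective encoding of the reference values of $F$.

The encodings in item 4 fit within the capacities. A triangle is determined by two group elements, so it takes at most $2^{2L}$ values. Given $e$ and $e'$, the partitions $g_2\omega^0$ and $g_3\omega^0$ are images of $g_1\omega^0$ under known permutations. The value of $\Pi_j$ is then determined by two parts of $g_1\omega^0$. So $\{e,e'\}\cup\Pi_j$ takes at most $2^{2L+6k}$ values.

Two properties are immediate. First, for every arc $(j\to i)$, the value $\bar x_j$ is a function of $\bar x_i$. Second, the triple is determined by the reference values of $\mathcal S_{12}$, and also by those of $\mathcal S_{13}\cup\mathcal S_{23}$.

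Let $N=3L+O(\log k)$ be the total length of $\mathcal S_{12}$. Its reference values form a set of $|\Gamma|^3$ points in $\{0,1\}^N$. By Lemma 5, there is a covering by translates of this set in which a translate is named with $O(\log k)$ bits. The scheme is as follows:

1. Senders 1 and 2 each find the first translate containing the actual value of $\mathcal S_{12}$. This gives them the same triple, and hence all reference values.
2. Sender 1 names the translate and sends $x_i\oplus\bar x_i$ for $\mathcal S_{13}$ and for its private messages. Simultaneously, sender 2 sends $x_i\oplus\bar x_i$ for $\mathcal S_{23}$ and for its private messages.
3. Sender 3 overhears and recovers the reference values of $\mathcal S_{13}\cup\mathcal S_{23}$, hence the triple. It sends $x_i\oplus\bar x_i$ for its private messages.

Every receiver now knows $x_i\oplus\bar x_i$ for all $i$. For messages in $\mathcal S_{12}$, this is the translation vector. Receiver $i$ computes $\bar x_i$ from its own message. For each arc $(j\to i)$, it then computes $\bar x_j$ and recovers $x_j$. Therefore
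$$\beta^\circ\le Q-N+O(\log k)=Q-3L+O(\log k).$$
For large $k$ this is below the bound in (10), which completes the proof of Theorem 2. ∎

## VI. Discussions and Future Work

The gain we prove is small. In Theorem 1, the guaranteed relative saving is of order $10^{-4}$, and we have not optimized it.

The gain can never exceed a factor of two. A single sender knowing all messages can simulate any code with overhearing, so the single-sender lower bound [2, Thm. 1] applies. That bound is the total length of the non-leaf messages, minus the length of a shortest message in each strongly connected component that has at least two vertices and no outgoing arc. It is at least half the cost of sending all non-leaf messages uncoded. Thus $\beta\le2\beta^\circ$, and we leave the largest possible ratio open.

Theorems 2 and 4 determine the least number of senders needed for a gain when message lengths may differ. For equal lengths, our results place this number between three and ten. The three-sender construction uses long messages to impose the capacities. Padding the short messages to the same length would invalidate the entropy estimates in Sec. IV-D.

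## Appendix A

We prove part 1 of Theorem 4. Run the code on the all-zero message vector, and let $\lambda_1,\dots,\lambda_\ell$ be the parities used. Each involves the messages of one sender. By induction on the transmitted bits, a message vector gives the same $Y$ as the zero vector exactly when all these parities vanish on it.

Now transmit $\lambda_1,\dots,\lambda_\ell$ without overhearing. Suppose that $x$ and $x'$ give the same transmissions and that $x_i=x'_i$. In the original code, receiver $i$ cannot distinguish $x\oplus x'$ from the zero vector. Hence $x_j=x'_j$ for every message $x_j$ that it wants, and the new code is decodable. ∎

## Appendix B

We prove part 2 of Theorem 4. Let $D(j)$ consist of $j$ and all vertices reachable from it in $\mathcal G$. Let $\mathcal J$ be the set of $j$ for which $D(j)$ induces a connected subgraph of $\mathcal U$. Put $\bar q_i=0$ for leaves and $\bar q_i=q_i$ otherwise, and define
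$$\nu=\max\Big\{\sum_{j\in\mathcal J}a_j:\ a_j\ge0,\ \ \sum_{j\in\mathcal J:\ i\in D(j)}a_j\le\bar q_i\ \text{ for all } i\Big\}.$$
We show that $\beta=\beta^\circ=\sum_i\bar q_i-\nu$.

Take a code with overhearing. Fix the leaf messages at zero, take the others independent and uniform, and define $h$ as before. Then $\ell/t\ge\sum_i\bar q_i-h(\mathcal V)$.

With two senders, a shared message is adjacent in $\mathcal U$ to every other message, so it belongs to $\mathcal J$. If $j\notin\mathcal J$, then $D(j)$ contains no shared message and contains private messages of both senders. Lemma 2 shows that $x_j$ is determined by $Y$ and the shared messages. Hence $h(\mathcal V)=h(\mathcal J)$.

Order $\mathcal J$, and let $a_j$ be the $h$-value of $j$ conditioned on the earlier members. These numbers sum to $h(\mathcal J)$. For every $i$, submodularity and Lemma 1 give
$$\sum_{j\in\mathcal J:\ i\in D(j)}a_j\le h(\{j\in\mathcal J:i\in D(j)\})\le h(i)\le\bar q_i .$$
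So $h(\mathcal V)\le\nu$, and $\beta^\circ\ge\sum_i\bar q_i-\nu$.

For achievability without overhearing, we time-share the connecting-tree scheme of [1]. Take a rational optimal solution and a $t$ that makes all $a_jt$ integers. For each $j\in\mathcal J$, reserve a slice of $a_jt$ bits in every message of $D(j)$. The constraints allow the slices in each message to be disjoint. Along each edge of a spanning tree of $D(j)$ in $\mathcal U$, send the XOR of the two slices reserved for $j$. Send all unreserved bits of non-leaf messages uncoded.

No arc leaves $D(j)$. So any receiver that wants a slice reserved for $j$ holds one itself, and decodes by traversing the tree. The total length is $t(\sum_i\bar q_i-\nu)$, which proves the claim. ∎
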